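# Nonasymptotic Minimax Regret of Adaptive Linear Quadratic Control for Every Misspecified Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basis for the dynamics learned offline can speed up adaptive control, but it is rarely exact. Lee, Rantzer and Matni bounded the resulting linear quadratic regret in terms of the size of the basis and its error. We determine the optimal regret for each individual basis, system, misspecification level $\delta$ and horizon $T$. It is the value $\Gamma$ of a convex program that divides the sensitivity of the optimal gain into three parts: one learned in closed loop, one learned by exploration, and one taken from the basis. A certainty equivalent algorithm has expected regret of order $(\Gamma+d^3)\log T$, where $d$ is the sum of the state and input dimensions. Once $\Gamma$ exceeds a multiple of $d^3$, every algorithm has regret of order at least $\Gamma$ on some nearby system. The constants do not depend on the dimensions or on the basis. When $\delta$ is unknown, an additional regret of $\sqrt{d_uT}$ suffices for every basis and is necessary for some, up to logarithms and lower order terms.

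## 1 Introduction

Pre-training on related systems supplies an adaptive controller with a small set of features for the dynamics. Some of these features reveal themselves during normal operation, some can be measured only by disturbing the plant, and some do not matter for control. Errors in the features blur these distinctions, because a weakly excited feature amplifies them. The value of a representation therefore depends on more than its size.

We study this issue for the adaptive linear quadratic regulator (LQR). The learner controls the unknown system
$$x_{t+1}=A^\star x_t+B^\star u_t+w_t,\qquad x_1=0,\tag{1}$$
with $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$. It has $d_\theta$ basis matrices whose span approximately contains $[A^\star\ B^\star]$. For a sufficiently small subspace error $\varepsilon_\Phi$, the main theorem of Lee et al. (2024) bounds the expected regret by
$$C_0\log^2T+C_1\sqrt{d_\theta d_uT}\,\log T+C_2\sqrt{\varepsilon_\Phi}\,T,\tag{2}$$
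where $C_0$ and $C_2$ are polynomial in the dimensions. Their second theorem gives order $\log^2T+\varepsilon_\Phi^2T$ when the initial and optimal controllers both excite every basis direction strongly. We replace these two cases by one bound and show that it is nearly optimal for every basis.

### 1.1 Related Work

**Nonasymptotic Adaptive LQR.** Without structure, the optimal rate is $d_u\sqrt{d_xT}$ (Simchowitz and Foster, 2020). Polylogarithmic regret is possible if $B^\star$ is known, or if $A^\star$ is known and the optimal gain is nondegenerate (Cassel et al., 2020). Ziemann and Sandberg (2022) derive $\sqrt T$ lower bounds by comparing Fisher information with regret, and we use their comparison.

For correctly specified affine models, Liu (2026a) shows that *controller identifiability* separates logarithmic from square root local minimax regret. Vignola et al. (2026) obtain $O(\log^2T)$ regret under this condition without a nominal model. Liu (2026b) determines the exponent of $T$ on fixed partially observed families. The constants in these three works depend on the model family. They do not give the joint dependence on the basis, the dimensions and the misspecification.

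**Misspecified Representations.** The closest work is Lee et al. (2024). We adopt its model, along with the doubling epochs and abort rule that it takes from Cassel et al. (2020). A multi-task extension updates the basis using data from other systems (Lee, Toso, et al., 2024). Neither paper proves a lower bound under misspecification.

**Estimation and Experiment Design.** Proving near optimality of linear estimators by duality goes back to Donoho (1994) and Juditsky and Nemirovski (2018). Inscribing a hard rectangle in the parameter set is due to Donoho et al. (1990). Exploration tailored to a control objective is studied by Wagenmaker et al. (2021) and Colin et al. (2022). Our treatment of unknown $\delta$ uses the selection rule of Lepski (1990). Like Foster et al. (2019), it exploits the fact that a squared distance is cheaper to estimate than a vector.

### 1.2 Contributions

- We characterize the local minimax regret for every basis and misspecification level, up to a factor $\log T$ and an additive $d^3\log T$ (Theorems 1 and 2).
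- As a special case, we sharpen (2). The dependence on $\varepsilon_\Phi$ becomes quadratic, the $\sqrt T$ term loses its logarithm, and no smallness condition is needed. Other bases give new optimal rates, such as $(d_x\delta)^{2/5}T^{3/5}$.
- We show that the worst-case price of not knowing the misspecification level is $\sqrt{d_uT}$, up to logarithms and lower order terms (Theorems 3 and 4).

### 1.3 Notation

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A linear map acting on matrices is identified with its matrix under column-wise vectorization. We put $d=d_x+d_u$ and assume $T\ge4$. The letter $c$, with or without a subscript, denotes a positive quantity bounded by a universal polynomial in the constant $\kappa$ of Assumption 1. We write $f\lesssim g$ for $f\le cg$, and $f\asymp g$ if also $g\lesssim f$. These symbols hide no dependence on the dimensions, the basis, $\delta$ or $T$.

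## 2 Problem Formulation

### 2.1 System model

The entries of the noise are independent and identically distributed, centered, $\sigma^2$-sub-Gaussian and of unit variance. We write $\Theta=[A\ B]$ for a system and $\Delta=[\Delta_A\ \Delta_B]$ for a perturbation. The basis is a matrix $\hat\Phi\in\mathbb R^{d_xd\times d_\theta}$ with orthonormal columns. The misspecification of $\Theta$ is
$$\delta(\Theta)=\|\Pi\Theta\|_F,\qquad \Pi=I-\hat\Phi\hat\Phi^\top .$$
In the model of Lee et al. (2024), $\operatorname{vec}\Theta^\star=\Phi^\star\theta^\star$ and $\varepsilon_\Phi=\|\Pi\Phi^\star\|$. Hence $\delta(\Theta^\star)\le\varepsilon_\Phi\|\theta^\star\|$.

### 2.2 Learning objective

The stage cost is $x^\top Qx+\|u\|^2$ with $Q\succeq I$. A stabilizing gain $K$ has cost matrix $P_K$, the solution of
$$P_K=(A+BK)^\top P_K(A+BK)+Q+K^\top K.$$

**Assumption 1.** The learner knows a stabilizing gain $K_0$ and a number $\kappa\ge\max\{2,\sigma,\|B^\star\|,\|P_{K_0}\|\}$.

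For a stabilizable $\Theta$, let $K$ be the optimal gain and $P$ its cost matrix. Set $G=P(A+BK)$ and $\Psi=I+B^\top PB$. Stars and primes indicate the system at which these are evaluated. The regret is
$$\mathbf R_T=\sum_{t=1}^T\big(x_t^\top Qx_t+\|u_t\|^2\big)-T\operatorname{tr}P^\star .$$
For any causal policy of finite expected cost, completing the square gives
$$\mathbb E\mathbf R_T=\sum_{t=1}^T\mathbb E\|(\Psi^\star)^{1/2}(u_t-K^\star x_t)\|^2-\mathbb E\,x_{T+1}^\top P^\star x_{T+1}.\tag{3}$$

At $\Theta$, define three linear maps and a seminorm:
$$\mathsf C\Delta=\Delta_A+\Delta_BK,\quad \mathsf D\Delta=\Delta_B,\quad \mathsf L\Delta=G^\top\Delta_B,\quad |\Delta|_\Theta^2=\|\mathsf C\Delta\|_F^2+\|\mathsf L\Delta\|_F^2 .$$
Closed loop data reveal $\mathsf C\Delta$, and exploration reveals $\mathsf D\Delta$. The next lemma shows that $\mathsf L\Delta$ is what else must be known to find the gain. It is a finite-difference form of the derivative computations of Simchowitz and Foster (2020); see also Liu (2026a).

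**Lemma 1.** Let $\|P\|,\|B\|\le\kappa$. There is $c_0\ge1$ such that, if $\|\Delta\|_F\le1/c_0$, then $\Theta'=\Theta+\Delta$ is stabilizable, $\|P'\|\le2\kappa$, and
$$\|K'-K\|_F+\|G'-G\|_F\lesssim|\Delta|_\Theta,\tag{4}$$
$$\|(K'-K)^\top\Psi+\mathsf L\Delta\|_F\lesssim\|\mathsf C\Delta\|_F+\|\Delta\|_F\|\mathsf L\Delta\|_F.\tag{5}$$

**Definition 1.** A *split* at $\Theta$ is a triple of linear maps $(F,H,M)$ with
$$\mathsf L=F\mathsf C+H\mathsf D+M,\qquad M\hat\Phi=0.$$
Write $H=[H_1\cdots H_{d_u}]$, where $H_j$ acts on the $j$th column of $\Delta_B$, and let $H^\flat=[\operatorname{vec}H_1\cdots\operatorname{vec}H_{d_u}]$. The *complexity* of the basis at $\Theta$ is
$$\boxed{\ \Gamma(\Theta,\delta,T)=\min_{\text{splits}}\Big\{\|F\|_F^2+\sqrt T\,\|H^\flat\|_*+\delta^2T\,\|M\|^2\Big\}.\ }$$

The three terms price closed loop estimation, exploration and bias. The *unstructured split* $(0,\,I\otimes G^\top,\,0)$ ignores the basis. It has $H^{\flat\top}H^\flat=\|G\|_F^2I$, and $\|G\|\le\|P\|$, so
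$$\Gamma(\Theta,\delta,T)\le d_u\|G\|_F\sqrt T\le\|P\|\,d_u\sqrt{d_xT}.\tag{6}$$

### 2.3 Algorithm description

Set $\rho=1/c_1$, $x_b^2=c_2d\log T$ and $\tau=\lceil c_3d^2\log T\rceil$, with $c_1,c_2,c_3$ chosen sufficiently large in this order. The vectors $g_t\sim\mathcal N(0,I)$ are independent. Ties in convex programs are broken by least norm.

**Algorithm 1: Certainty equivalent control with designed exploration.**

1. Play $u_t=K_0x_t+g_t$ for $\tau$ steps. Let $\hat\Theta_1$ be the unconstrained least squares estimate, and let $\mathcal B=\{\Theta:\|\Theta-\hat\Theta_1\|_F\le\rho\}$.
2. For $k=1,2,\dots$, with $n_k=2^k\tau$ and $\mathsf C,\mathsf L$ evaluated at $\hat\Theta_k$:
   - (a) Choose a *design*, consisting of a split $(F,H,M)$ at $\hat\Theta_k$ and a covariance $U$.
   - (b) Obtain $(\tilde C,\hat y)$ from a probe of length $n_k$ with this design (Algorithm 2).
   - (c) Let $\hat\Theta_{k+1}$ minimize $\|\mathsf C(\Theta-\hat\Theta_k)-\tilde C\|_F^2+\|\mathsf L(\Theta-\hat\Theta_k)-\hat y\|_F^2$ over $\Theta\in\mathcal B$.
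3. During step 2, switch permanently to $K_0$ if $\|x_t\|>x_b$, if $\hat\Theta_k$ is not stabilizable, or if $\|P(\hat\Theta_k)\|>2\kappa$.

**Algorithm 2: Probe of length $n$ at the model $\hat\Theta$.**

1. Play $u_t=K(\hat\Theta)x_t+U^{1/2}g_t$ for $n$ steps, and record $\hat w_t=x_{t+1}-\hat Ax_t-\hat Bu_t$.
2. Let $\hat\Sigma=\frac1n\sum_tx_tx_t^\top$. Set $\tilde C=\frac1n\sum_t\hat w_tx_t^\top\hat\Sigma^{-1}$ if $\hat\Sigma\succeq I/2$, and $\tilde C=0$ otherwise.
3. Set $\tilde D=\frac1n\sum_t\hat w_tg_t^\top U^{-1/2}$. Return $\tilde C$ and $\hat y=F\tilde C+H\tilde D-M\hat\Theta$.

In contrast to Lee et al. (2024), the estimate may leave the span of the basis, and the exploration need not be isotropic.

## 3 Regret Bounds

### 3.1 Certainty equivalent control with a known misspecification level

Suppose the learner knows a bound $\delta\ge\delta(\Theta^\star)$. In step 2(a) it takes the unstructured split if $n_k<d\tau$, and otherwise a split attaining $\Gamma(\hat\Theta_k,\delta,n_k)$. In both cases it sets
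$$U=(H^{\flat\top}H^\flat/n_k)^{1/2}+I/n_k.\tag{7}$$

**Theorem 1.** Under Assumption 1, for every basis and every $\delta\ge\delta(\Theta^\star)$, this algorithm satisfies
$$\mathbb E\mathbf R_T\lesssim d^3\log T+\min_{\text{splits at }\Theta^\star}\Big\{\|F\|_F^2\log T+\sqrt T\|H^\flat\|_*+\delta^2T\|M\|^2\Big\}.\tag{8}$$
In particular, $\mathbb E\mathbf R_T\lesssim\big(d^3+\Gamma(\Theta^\star,\delta,T)\big)\log T$.

To compare with (2), let $\alpha_1\le\dots\le\alpha_{d_\theta}$ be the square roots of the eigenvalues of $\hat\Phi^\top\mathsf C^\top\mathsf C\hat\Phi$, and put $\alpha_{d_\theta+1}=\infty$. These numbers measure how strongly optimal feedback excites the basis directions.

**Proposition 1.** Let $\|P\|\le\kappa$. For each $0\le r\le d_\theta$ with $\alpha_{r+1}>0$, there is a split with
$$\|F\|_F^2\lesssim r+\sum_{i>r}\alpha_i^{-2},\qquad\|H^\flat\|_*\lesssim\sqrt{d_ur},\qquad\|M\|\lesssim1+\alpha_{r+1}^{-1}.$$

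Taking $r=d_\theta$ and $\delta=\varepsilon_\Phi\|\theta^\star\|$ improves (2) to
$$\mathbb E\mathbf R_T\lesssim d^3\log T+\sqrt{d_\theta d_uT}+\varepsilon_\Phi^2\|\theta^\star\|^2T.$$
By (6), the same algorithm also has regret $\lesssim d^3\log T+d_u\sqrt{d_xT}$, so the linear growth does not persist.

Taking $r=0$ gives $(d^3+\sum_i\alpha_i^{-2})\log T+(1+\alpha_1^{-2})\delta^2T$. This removes a logarithm from the second theorem of Lee et al. (2024), as well as its threshold on $\alpha_1$ and its excitation condition on $K_0$. Unlike that theorem, ours uses $\delta$ as an input.

These special cases can all be loose, as Section 4 shows. The quantity $\Gamma$ is the right one for every basis.

**Theorem 2.** There are $c_4,c_5$ for which the following holds with standard Gaussian noise. Fix any basis, any $\delta\ge0$, and any $\Theta^\circ$ that satisfies Assumption 1 and has $\delta(\Theta^\circ)\le\delta$. Suppose that $\Gamma^\circ=\Gamma(\Theta^\circ,\delta,T)\ge c_5d^3$. Let $\mathcal M$ be the set of systems that satisfy Assumption 1 with $(K_0,2\kappa)$ and
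$$\|\Theta-\Theta^\circ\|_F^2\le c_4d^3/\Gamma^\circ,\qquad\delta(\Theta)\le2\delta,\qquad\Gamma(\Theta,2\delta,T)\le c_4\Gamma^\circ.$$
Then
$$\Gamma^\circ\lesssim\inf_{\text{policies}}\ \sup_{\Theta\in\mathcal M}\mathbb E_\Theta\mathbf R_T\lesssim\Gamma^\circ\log T.$$
The infimum is over all causal randomized policies, including those that know $\Theta^\circ$. Algorithm 1 attains the upper bound without this knowledge.

### 3.2 Certainty equivalent control with an unknown misspecification level

Without $\delta$, the learner prepares designs for a range of budgets and compares their biases in short experiments.

**Algorithm 3: Design selection in step 2(a).** Write $n=n_k$ and $G=G(\hat\Theta_k)$. Let $m$ be the least odd integer with $m\ge6\log_2T$. Put $b_0=\sqrt{d_un}$ and $b_i=2^{i+2}mb_0$ for $i\ge1$. Let $J$ be the least $i\ge1$ with $b_i\ge d_u\|G\|_F\sqrt n$. If $J=1$ or $n<2\kappa d^2\tau$, return the unstructured split with the covariance (7). Otherwise proceed as follows.

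1. For $1\le i\le J$, find a split minimizing $\|M\|$ subject to $\|F\|_F^2+\sqrt n\|H^\flat\|_*\le b_i$. Discard $i$ if there is none. Set
$$U_i=(H^{\flat\top}H^\flat/n)^{1/2}+\frac{b_i}{nd_u}I.$$
2. Let $\Pi_i$ project onto the eigenspaces of $FF^\top+H(U_i^{-1}\otimes I)H^\top$ with eigenvalue above $nd_u/b_i$. Design $i$ consists of $U_i$ and the split
$$F_i=(I-\Pi_i)F,\quad H_i=(I-\Pi_i)H+\Pi_i(I\otimes G^\top),\quad M_i=(I-\Pi_i)M.$$
3. In each of $2m$ sweeps, probe every design $i$ for $\ell_i=\lceil nb_0/b_i\rceil$ steps. Call the outputs $\hat y_i^{1},\dots,\hat y_i^{2m}$. For $j<i$, set
$$S_{ij}=\operatorname*{median}_{1\le s\le m}\ n\big\langle\hat y_i^{2s-1}-\hat y_j^{2s-1},\ \hat y_i^{2s}-\hat y_j^{2s}\big\rangle .$$
4. Return the design with the least $j$ such that $S_{ij}\le(c_6+6)b_i$ for all $i>j$. The constant $c_6$ is fixed in Appendix D.2.

**Theorem 3.** Under Assumption 1, for every basis, Algorithm 1 with this selection rule satisfies (8) with $\delta=\delta(\Theta^\star)$ and with $d^3\log T$ replaced by
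$$\big(d^4+\sqrt{d_uT}\,\log d\big)\log T.$$

The additional term cannot be avoided, even at the expense of a logarithmic factor multiplying $\Gamma$.

**Theorem 4.** Let $d_x=d_u\ge2$, $Q=I$, $K_0=0$ and $\kappa=2$, with standard Gaussian noise. For each $\lambda\ge1$ there is a basis with $d_\theta=2$ that has the following property. If $\eta\ge0$ and one policy satisfies
$$\mathbb E_\Theta\mathbf R_T\le\lambda\,\Gamma(\Theta,\delta(\Theta),T)+\eta$$
for all $\Theta$ obeying Assumption 1, then $\eta+d_u+\lambda^2\gtrsim\sqrt{d_uT}/\lambda$.

### 3.3 Proof sketch

A split defines a linear estimator of $\mathsf L\Delta$. Over $n$ steps, the covariance (7) balances its variance against the exploration cost $n\operatorname{tr}U$, and this balance produces the nuclear norm. The split is computed at an estimated system. The resulting loss is at most a small multiple of the current regret plus terms already in the bound, so the errors obey a contracting recursion.

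For the lower bound, convex duality supplies perturbations that satisfy three dual norm constraints. A Frobenius constraint hides them from closed loop data. A spectral constraint hides them from all exploration of total cost $\Gamma$, however it is directed. A nuclear constraint fits a prior on them within distance $\delta$ of the basis. A van Trees argument finishes the proof. The appendices give the details.

## 4 Example

Let $d_u=1$, $d_x=p\ge2$, $Q=I$ and $\Theta^\circ=[I/2\ \ 0]$. Then $K=0$ and $G=\frac23I$. Choose orthonormal traceless matrices $X_1,\dots,X_p$. Let the basis span $[I\ \ 0]$ and $[\frac ipX_i\ \ e_i]$ for $1\le i\le p$, where the $e_i$ are the coordinate vectors.

Here $\alpha_i\asymp i/p$. For $1\le r\le p$, Proposition 1 gives
$$\Gamma\lesssim p^2+\sqrt{rT}+\delta^2Tp^2/r^2.$$
Conversely, every split satisfies $\frac23e_i=He_i-M[\frac ipX_i\ \ 0]$. Thus either $\|M\|\ge p/(3r)$, or $\|He_i\|\ge1/3$ for all $i\le r$. Since $\|H^\flat\|_*=\|H\|_F$ when $d_u=1$, we get
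$$\Gamma\gtrsim\min\{\sqrt{rT},\ \delta^2Tp^2/r^2\}.$$

Suppose that $p^{-2}\le\delta^2\sqrt T\le\sqrt p$ and $T\ge cp^6$. The choice $r=\lceil(p^2\delta^2\sqrt T)^{2/5}\rceil$ yields
$$\Gamma\asymp(p\delta)^{2/5}T^{3/5}.$$
By Theorem 2, this is the local minimax regret up to a factor $\log T$. At $\delta^2\sqrt T=p^{-3/2}$ it equals $p^{1/10}\sqrt T$. There, the bounds for $r=0$, for $r=d_\theta$ and for learning from scratch are all of order $\sqrt{pT}$.

## 5 Conclusion

One convex program determines how much a misspecified basis helps in adaptive LQR, and its solution prescribes both the estimator and the exploration. Two gaps remain. The upper bound has a factor $\log T$ on the closed loop term that our lower bound does not match. The additive terms $d^3\log T$ and $d^4\log T$ are also not claimed to be optimal.

## References

- A. Cassel, A. Cohen, T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. ICML, 2020.
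- K. Colin, H. Hjalmarsson, X. Bombois. Optimal exploration strategies for finite horizon regret minimization in some adaptive control problems. arXiv:2211.07949, 2022.
- D. Donoho. Statistical estimation and optimal recovery. Ann. Statist., 1994.
- D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. Ann. Statist., 1990.
- M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. ICML, 2018.
- D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. NeurIPS, 2019.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.
- A. Juditsky, A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. Ann. Statist., 2018.
- B. Lee, A. Rantzer, N. Matni. Nonasymptotic regret analysis of adaptive linear quadratic control with model misspecification. L4DC, 2024; arXiv:2401.00073. Cited as Lee et al. (2024).
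- B. Lee, L. Toso, T. Zhang, J. Anderson, N. Matni. Regret analysis of multi-task representation learning for linear-quadratic adaptive control. arXiv:2407.05781, 2024.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., 1990.
- Z. Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026a.
- Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026b.
- M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab., 2013.
- M. Simchowitz, D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.
- L. Vignola, M. Zeilinger, B. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.
- A. Wagenmaker, M. Simchowitz, K. Jamieson. Task-optimal exploration in linear dynamical systems. ICML, 2021.
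- I. Ziemann, H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

## Appendix A. Perturbation Bounds

The Lyapunov equation and $Q\succeq I$ give
$$\|K\|^2\le\|P_K\|,\qquad\|(A+BK)^j\|^2\le\|P_K\|(1-1/\|P_K\|)^j.$$
Hence $\|P_K\|,\|B\|\lesssim1$ implies $\|A\|\lesssim1$ and $\sum_j\|(A+BK)^j\|\lesssim1$. We use these facts throughout.

**Proof of Lemma 1.** Let $A_K=A+BK$, $C=\mathsf C\Delta$ and $\bar A=A_K+C=A'+B'K$. The matrix $Z=\bar A^\top P\bar A-A_K^\top PA_K$ has $\|Z\|_F\lesssim\|C\|_F$, so $\|Z\|\le1/2$ for large $c_0$. Then
$$P-\bar A^\top P\bar A\succeq\tfrac12(Q+K^\top K).$$
Thus $K$ stabilizes $\Theta'$, and its cost matrix $\tilde P$ there satisfies $P'\preceq\tilde P\preceq2P$. The same argument shows that any gain with cost matrix of norm at most $\kappa$ on $\Theta$ has cost matrix of norm at most $2\kappa$ on $\Theta'$. Also $\tilde P-P=\sum_j(\bar A^\top)^jZ\bar A^j$, so $\|\tilde P-P\|_F\lesssim\|C\|_F$.

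We next use the cost difference identity (cf. Fazel et al., 2018). Let $K_1$ and $K_2=K_1+N$ stabilize $\Theta'$, with closed loops $A_1,A_2$ and cost matrices $P_1,P_2$. Subtracting their Lyapunov equations gives
$$P_2-P_1=\sum_{j\ge0}(A_2^\top)^j\big[N^\top E+E^\top N+N^\top(I+B'^\top P_1B')N\big]A_2^j,\qquad E=K_1+B'^\top P_1A_1.$$
For $(K_1,K_2)=(K',K)$ we have $E=0$, so $\|K'-K\|_F^2\le\operatorname{tr}(\tilde P-P')$. For $(K_1,K_2)=(K,K')$ the bracket is at least $-E^\top E$, so $\operatorname{tr}(\tilde P-P')\lesssim\|E\|_F^2$. In this second case the optimality condition $K=-B^\top G$ gives
$$E=\Delta_B^\top G+B'^\top(\tilde P-P)A_K+B'^\top\tilde PC,$$
and so $\|E\|_F\lesssim|\Delta|_\Theta$. Therefore
$$\|K'-K\|_F\lesssim|\Delta|_\Theta,\qquad\|P'-P\|_F\lesssim\|C\|_F+|\Delta|_\Theta^2.$$
Since $|\Delta|_\Theta\lesssim\|\Delta\|_F\le1$, (4) follows from $G'-G=(P'-P)A_K+P'(C+B'(K'-K))$.

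Finally,
$$-\Psi'(K'-K)=K+B'^\top P'\bar A=\Delta_B^\top G+B'^\top(P'-P)A_K+B'^\top P'C.$$
Together with $\|\Psi'-\Psi\|\lesssim\|\Delta\|_F$, this gives (5). ∎

**Lemma 2.** In the setting of Lemma 1, for all $\delta$ and $n$,
$$\Gamma(\Theta',\delta,n)\le\Gamma(\Theta,\delta,n)+c\sqrt n\,|\Delta|_\Theta\big(d_u+\Gamma(\Theta,\delta,n)^{1/2}\big).$$

**Proof.** Let $(F,H,M)$ be optimal at $\Theta$. Then $(F,H',M)$ is a split at $\Theta'$, where
$$H'=H+I\otimes(G'-G)^\top-F\big((K'-K)^\top\otimes I\big).$$
After applying $\flat$, the second term has nuclear norm $d_u\|G'-G\|_F$. The third becomes $[\operatorname{vec}F_1\cdots\operatorname{vec}F_{d_x}](K'-K)^\top$, where the $F_i$ are the column blocks of $F$. Its nuclear norm is at most $\|F\|_F\|K'-K\|_F$. Now apply (4). ∎

**Proof of Proposition 1.** Choose an orthonormal basis $\phi_i$ of the range of $\hat\Phi$ such that the $\mathsf C\phi_i$ are orthogonal with norms $\alpha_i$. Let $E_r=\sum_{i\le r}\phi_i\phi_i^\top$.

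The map $\Delta\mapsto(\mathsf C\Delta,\mathsf D\Delta)$ has an inverse of norm at most $1+\|K\|$. Hence $\mathsf LE_r=F'\mathsf C+H\mathsf D$ with $\|F'\|_F^2+\|H\|_F^2\lesssim r$. Put
$$F''=\sum_{i>r}\alpha_i^{-2}\,\mathsf L\phi_i(\mathsf C\phi_i)^\top,\qquad F=F'+F'',\qquad M=\mathsf L-\mathsf LE_r-F''\mathsf C.$$
Then $M\phi_i=0$ for every $i$, so this is a split. The bounds follow from $\|F''\|_F^2\lesssim\sum_{i>r}\alpha_i^{-2}$, $\|F''\|\lesssim\alpha_{r+1}^{-1}$ and $\|H^\flat\|_*\le\sqrt{d_u}\|H\|_F$. ∎

## Appendix B. Estimation Error Bounds

The matrix $A^\star+B^\star K^\star$ contracts the norm $\|(P^\star)^{1/2}x\|$ by the factor $1-1/(2\kappa)$. By (4), we can choose $\rho\le1/(2c_0)$ so that $A^\star+B^\star K(\hat\Theta)$ contracts it by $1-1/(4\kappa)$ whenever $\|\hat\Theta-\Theta^\star\|_F\le2\rho$. We call this the *common contraction*.

For a design, define
$$V=FF^\top+H(U^{-1}\otimes I)H^\top.$$
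If $U=(H^{\flat\top}H^\flat/n)^{1/2}+aI$ with $a>0$, then
$$\operatorname{tr}V=\|F\|_F^2+\operatorname{tr}(U^{-1}H^{\flat\top}H^\flat)\le\|F\|_F^2+\sqrt n\|H^\flat\|_*,\qquad n\operatorname{tr}U=\sqrt n\|H^\flat\|_*+nad_u.\tag{9}$$

**Lemma 3.** Let $\Delta=\Theta^\star-\hat\Theta$ satisfy $\|\Delta\|_F\le2\rho$, and let $0\prec U\preceq I$. Run a probe from a fixed state $x_1$ for $n\ge\max\{\tau,\|x_1\|^2\}$ steps. Suppose that $F=0$ or $n\ge d^3$. With $\mathsf C,\mathsf L$ evaluated at $\hat\Theta$, put $\zeta=\operatorname{vec}(\hat y-\mathsf L\Delta+M\Theta^\star)$. Then
$$\mathbb E\|\tilde C-\mathsf C\Delta\|_F^2\lesssim\frac{d^2}n,\qquad\mathbb E\zeta\zeta^\top\preceq\frac{cV}n,\qquad\sum_{t=1}^n\mathbb E\|u_t-K^\star x_t\|^2\lesssim n\big(|\Delta|_{\Theta^\star}^2+\operatorname{tr}U\big).$$

**Proof.** Let $\Sigma=\mathbb E\hat\Sigma$. The unit noise covariance and the common contraction give $\frac34I\preceq\Sigma\preceq cI$. The last claim follows from this and (4).

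Write $C=\mathsf C\Delta$, $D=\Delta_B$ and $\epsilon_t=w_t+DU^{1/2}g_t$, so that $\hat w_t=Cx_t+\epsilon_t$. Let $Z=\frac1n\sum_t\epsilon_tx_t^\top$, which has mean zero.

*Concentration.* Stack all $w_t$ and $g_t$ in a vector $\xi$. For a unit vector $a$, the common contraction gives $(a^\top x_t)_{t\le n}=\mu_a+\mathcal T_a\xi$ with $\|\mu_a\|\lesssim\sqrt n$ and $\|\mathcal T_a\|\lesssim1$. The sequence $(a^\top\epsilon_t)_{t\le n}$ has the same form, without the constant term.

For unit $a,b$, each of $n\,a^\top(\hat\Sigma-\Sigma)b$ and $n\,a^\top Zb$ is therefore a sum of two terms. One is a linear form in $\xi$ with coefficient norm $\lesssim\sqrt n$. The other is a centered quadratic form $\xi^\top N\xi-\operatorname{tr}N$ with $\|N\|\lesssim1$ and $\|N\|_F\lesssim\sqrt n$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the absolute value of the latter by $c(\|N\|_F\sqrt s+\|N\|s)$ with probability at least $1-2e^{-s}$. The linear form has a sub-Gaussian tail. A union bound over two $1/4$-nets, each of size at most $9^d$, and integration in $s$ give
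$$\mathbb E\|\hat\Sigma-\Sigma\|^4+\mathbb E\|Z\|^4\lesssim d^2/n^2.$$

*Closed loop estimate.* The event $\mathcal H=\{\hat\Sigma\succeq I/2\}$ fails with probability $\lesssim d^2/n^2$, and
$$\tilde C-C=\mathbf 1_{\mathcal H}Z\Sigma^{-1}+\big[\mathbf 1_{\mathcal H}Z(\hat\Sigma^{-1}-\Sigma^{-1})-\mathbf 1_{\mathcal H^c}C\big].$$
By Cauchy–Schwarz, the bracket has expected squared Frobenius norm $\lesssim d^3/n^2$. For a fixed matrix $X$, orthogonality of martingale increments gives
$$\mathbb E\langle X,Z\Sigma^{-1}\rangle^2=n^{-2}\sum_t\mathbb E(\epsilon_t^\top X\Sigma^{-1}x_t)^2\lesssim\|X\|_F^2/n.$$
Summing over coordinate matrices $X$ proves the first claim. If $n\ge d^3$, we also obtain $\mathbb E\langle X,\tilde C-C\rangle^2\lesssim\|X\|_F^2/n$.

*Input estimate.* For a fixed $X$, put $X'=XU^{-1/2}$ and $N=U^{1/2}D^\top X'$. Then
$$\langle X,\tilde D-D\rangle=\frac1n\sum_t\big[(Cx_t+w_t)^\top X'g_t+g_t^\top Ng_t-\operatorname{tr}N\big].$$
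The summands are martingale differences, and $\|N\|_F\le\|X'\|_F$. The second moment is therefore $\lesssim\|XU^{-1/2}\|_F^2/n$.

The split identity gives $\zeta=F(\tilde C-C)+H(\tilde D-D)$, and the second claim follows. ∎

## Appendix C. High Probability Bounds on the Success Event

Let $\mathcal W=\{\|\hat\Theta_1-\Theta^\star\|_F\le\rho\}$. We use the least squares estimation error theorem of Lee et al. (2024, Appendix B) with the full basis and unit exploration. Combined with their covariance lower bound, it states that if $\beta\in(0,1/2)$ and $\tau\ge c(d^2+\log(1/\beta))$, then
$$\|\hat\Theta_1-\Theta^\star\|_F^2\lesssim d_xd\log(1/\beta)/\tau$$
with probability at least $1-\beta$. Hence $\mathbb P(\mathcal W^c)\le T^{-2}$ for large $c_3$.

Let $\omega=\max_{t\le T}(\|w_t\|+\|g_t\|)$. Sub-Gaussian tail bounds give $\mathbb E\omega^4\lesssim(d\log T)^2$ and $\mathbb P(\omega^2>cd\log T)\le T^{-2}$. The success event $\mathcal E=\mathcal W\cap\{\omega^2\le cd\log T\}$ thus has probability at least $1-2T^{-2}$.

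**Lemma 4.** Suppose that every probe has $U\preceq I$. On $\mathcal E$ the algorithm does not abort by time $T$. Moreover,
$$\mathbb E\Big[\mathbf 1_{\mathcal E^c}\sum_{t\le T}\|u_t-K^\star x_t\|^2\Big]\lesssim d\log T.$$

**Proof.** On $\mathcal W$, every $\hat\Theta_k$ lies within $2\rho$ of $\Theta^\star$, so it passes the model checks by Lemma 1. Stability of $K_0$ and the common contraction give $\|x_t\|\lesssim\omega$. On $\mathcal E$ this is at most $x_b$ for large $c_2$.

On any outcome, the warm-up states are $\lesssim\omega$. A probing input is applied only when $\|x_t\|\le x_b$ and $\|K(\hat\Theta_k)\|^2\le2\kappa$. After an abort, the stabilizing gain $K_0$ is used. Thus $\|x_t\|+\|u_t\|\lesssim x_b+\omega$ for all $t\le T$. By Cauchy–Schwarz, the expectation is at most $cTd\log T\cdot\mathbb P(\mathcal E^c)^{1/2}$. ∎

## Appendix D. Proofs of the Upper Bounds

On $\mathcal W$, consider the run with the abort rule removed, continued past time $T$. On $\mathcal E$ it agrees with the actual run up to time $T$.

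Call a probe *regular* if $\mathcal W$ holds and if this probe and all earlier ones start at states of norm at most $x_b$. Regularity is decided when the probe starts. Since $x_b^2\le\tau$, Lemma 3 applies conditionally to a regular probe whenever the probe is *admissible*, meaning that

- $U\preceq I$,
- its length is at least $\tau$, and
- $F=0$ or its length is at least $d^3$.

Let $\chi_k$ indicate that the probe in step 2(b) of epoch $k$ is regular, and let $\chi_0=\mathbf 1_{\mathcal W}$. For the design used in that probe, define
$$\Lambda_k=n_k\operatorname{tr}U+\operatorname{tr}V+n_k\|M\Theta^\star\|_F^2.$$
Write $\Gamma_k=\Gamma(\Theta^\star,\delta,n_k)$ and $\hat\Gamma_k=\Gamma(\hat\Theta_k,\delta,n_k)$.

**Lemma 5.** Suppose that all probes are admissible, and that there are deterministic $a_k\ge0$ with the following properties.

1. The probes in step 2(a) of epoch $k$ have total length at most $n_k$. The sum over them of length times $\operatorname{tr}U$ is $\lesssim a_k$.
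2. $\mathbb E[\chi_k\Lambda_k]\lesssim\mathbb E[\chi_{k-1}\hat\Gamma_k]+a_k$.

Then $\mathbb E\mathbf R_T\lesssim d^3\log T+\sum_{k:\,n_k\le2T}(\Gamma_k+a_k)$.

**Proof.** Let $\varepsilon_k=|\hat\Theta_k-\Theta^\star|_{\Theta^\star}$ and $X_k=n_k\mathbb E[\chi_{k-1}\varepsilon_k^2]$. Lemma 2, Jensen's inequality and the second hypothesis give
$$\mathbb E[\chi_k\Lambda_k]\lesssim\Gamma_k+a_k+\sqrt{X_k}\,(d+\sqrt{\Gamma_k}).\tag{10}$$

Let $z_k$ be the Euclidean distance from $(\tilde C,\hat y)$ to $(\mathsf C,\mathsf L)(\Theta^\star-\hat\Theta_k)$. Lemma 3 gives $n_k\mathbb E[\chi_kz_k^2]\lesssim d^2+\mathbb E[\chi_k\Lambda_k]$.

Step 2(c) projects $(\tilde C,\hat y)$ onto a convex set, and on $\mathcal W$ this set contains the true value. Therefore $|\hat\Theta_{k+1}-\Theta^\star|_{\hat\Theta_k}\le z_k$. Changing the base point of the seminorm and using (4) gives, for small $\rho$,
$$\varepsilon_{k+1}\le z_k+2\rho\big(\|K(\hat\Theta_k)-K^\star\|_F+\|G(\hat\Theta_k)-G^\star\|_F\big)\le z_k+\varepsilon_k/4.$$
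Since $\chi_k\le\chi_{k-1}$, we get $X_{k+1}\le4n_k\mathbb E[\chi_kz_k^2]+X_k/4$. By (10) and Young's inequality,
$$X_{k+1}\le X_k/2+c(\Gamma_k+a_k+d^2).$$
Also $X_1\lesssim\tau$. Over any initial segment of epochs, it follows that $\sum_kX_k\lesssim\tau+\sum_k(\Gamma_k+a_k+d^2)$.

Now apply (3) and drop the terminal term. The warm-up contributes $\lesssim d\tau$, and Lemma 4 handles $\mathcal E^c$. On $\mathcal E$, every probe started by time $T$ is regular and belongs to an epoch with $n_k\le2T$. By the last claim of Lemma 3, the regular probes of epoch $k$ contribute $\lesssim X_k+a_k+\mathbb E[\chi_k\Lambda_k]$. Summing and using (10) proves the lemma. ∎

### D.1 Proof of Theorem 1

Whenever a probe is run, $\|G\|\le2\kappa$. For the unstructured split, $\|U\|\le2\kappa\sqrt{d/n_k}+1/n_k\le1$. If $n_k\ge d\tau$, then (6) gives $\|U\|\le2\kappa\sqrt{d^3/n_k}+1/n_k\le1$. All probes are therefore admissible.

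Since $M=M\Pi$, we have $\|M\Theta^\star\|_F\le\delta\|M\|$. By (9) and (6), Lemma 5 applies with
$$a_k=d+d^{3/2}\sqrt{n_k}\,\mathbf 1\{n_k<d\tau\}.$$
These terms sum to $\lesssim d^3\log T$. Bound every $\Gamma_k$ using one fixed split at $\Theta^\star$. There are $\lesssim\log T$ epochs, with $\sum_k\sqrt{n_k}\lesssim\sqrt T$ and $\sum_kn_k\lesssim T$. This gives (8). ∎

### D.2 Proof of Theorem 3

We verify the hypotheses of Lemma 5 for $n=n_k\le2T$, with $\delta=\delta(\Theta^\star)$ and
$$a_k=d+d^{3/2}\sqrt{n_k}\,\mathbf 1\{n_k<2\kappa d^2\tau\}+\sqrt{d_un_k}\,\log d\,\log T.$$
The theorem then follows by the summation in D.1. If Algorithm 3 returns immediately, the probe is admissible and $\Lambda_k\lesssim a_k$ by (9). Assume from now on that it does not.

*Cost of the experiments.* Minimality of $J$ gives $b_J\le2d_u\|G\|_F\sqrt n\le2\kappa db_0$. Consequently $J\le\log_2(\kappa d)$, $\ell_i\ge d\tau$ and $\operatorname{tr}U_i\le2b_i/n\le1$. All probes are thus admissible. Their total length is at most $4m\sum_{i\ge1}nb_0/b_i\le n$, and
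$$2m\sum_i\ell_i\operatorname{tr}U_i\le8mJb_0\lesssim a_k.$$

*Variance of the designs.* Let $V$ and $V_i$ be the variance matrices of design $i$ before and after step 2. By (9), $\operatorname{tr}V\le b_i$, and so $\operatorname{rank}(\Pi_i)\,nd_u/b_i\le b_i$. Since $U_i^{-1}\preceq(nd_u/b_i)I$,
$$V_i\preceq2(I-\Pi_i)V(I-\Pi_i)+2\|G\|^2\frac{nd_u}{b_i}\Pi_i.$$
Hence
$$\operatorname{tr}V_i\lesssim b_i,\qquad\|V_i\|\lesssim nd_u/b_i.\tag{11}$$

*Accuracy of the comparisons.* Condition on the history at the start of the epoch. Let $\zeta_i^s$ be the error of $\hat y_i^s$ defined in Lemma 3, replaced by zero if the probe is not regular. This replacement changes nothing on $\{\chi_k=1\}$.

Fix $j<i$. Put $\mu_{ij}=\operatorname{vec}((M_j-M_i)\Theta^\star)$ and $\zeta^s=\zeta_i^s-\zeta_j^s$. On $\{\chi_k=1\}$ we have $\hat y_i^s-\hat y_j^s=\mu_{ij}+\zeta^s$. By Lemma 3 and (11), the second moment matrix of $\zeta^s$ given the earlier sweeps is at most $\Omega=c(V_i/\ell_i+V_j/\ell_j)$, where
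$$\|\Omega\|\lesssim b_0/n,\qquad\operatorname{tr}\Omega\lesssim b_i^2/(nb_0).$$
Conditionally on the sweeps before $2s-1$, it follows that
$$\mathbb E\big(n\langle\mu_{ij}+\zeta^{2s-1},\mu_{ij}+\zeta^{2s}\rangle-n\|\mu_{ij}\|^2\big)^2\le3n^2\big(2\|\Omega\|\|\mu_{ij}\|^2+\operatorname{tr}\Omega^2\big)\lesssim b_0n\|\mu_{ij}\|^2+b_i^2.$$
By Markov's and Young's inequalities, there is $c_6$ such that this deviation exceeds $\frac n2\|\mu_{ij}\|^2+c_6b_i$ in absolute value with conditional probability at most $1/8$. The probability that this happens for at least half of the $m$ pairs is at most $2^m8^{-m/2}\le T^{-3}$.

There are at most $J^2\le n\le2T$ pairs $(i,j)$. So on $\{\chi_k=1\}$, outside an event of probability $2T^{-2}$,
$$\big|S_{ij}-n\|\mu_{ij}\|^2\big|\le\tfrac n2\|\mu_{ij}\|^2+c_6b_i\quad\text{for all }j<i.\tag{12}$$

*The selected design.* Let $j^\ast$ be the least $i\ge1$ with $b_i\ge\hat\Gamma_k$. By (6), $j^\ast\le J$. For $i\ge j^\ast$, the split attaining $\hat\Gamma_k$ is feasible in step 1. Thus $i$ is retained, and $n\|M_i\Theta^\star\|_F^2\le\hat\Gamma_k\le b_{j^\ast}$.

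Under (12), we get $S_{ij^\ast}\le(c_6+6)b_i$ for all $i>j^\ast$. The selected index therefore satisfies $j\le j^\ast$. If $j<j^\ast$, it has passed the comparison with $j^\ast$, so (12) gives $n\|\mu_{j^\ast j}\|^2\lesssim b_{j^\ast}$. In either case, (11) yields
$$\Lambda_k\lesssim b_{j^\ast}\lesssim\hat\Gamma_k+mb_0.$$

If (12) fails, the split identity and $b_J\le n$ still give $\|M_j\|\lesssim\sqrt n$. Since $\|\Theta^\star\|_F^2\lesssim d$, we have $\Lambda_k\lesssim n^2d$. This event contributes $\lesssim d$ to the expectation, which verifies the second hypothesis of Lemma 5. ∎

## Appendix E. Proofs of the Lower Bounds

Write $w_t=w_t'+w_t''$ with independent $\mathcal N(0,I/2)$ terms, and let $\bar x_{t+1}=Ax_t+Bu_t+w_t'$. Put $n=\lfloor T/2\rfloor$. The *augmented data* consist of the policy's random seed and all $x_t,\bar x_t$ with $t\le n$. The policy itself does not see $\bar x_t$.

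**Lemma 6.** For every policy there is a function $\hat K$ of the augmented data with the following property. Let $\Theta$ have $\|P\|,\|B\|\le\kappa$ and finite expected regret, and let $\mathcal A=\sum_{t\le n}\mathbb E\|u_t-Kx_t\|^2$. Then
$$\mathcal A\lesssim(\mathbb E\mathbf R_T)_++d,\qquad\Big\|\sum_{t\le n}\mathbb Ex_tx_t^\top\Big\|\lesssim T+\mathcal A,\qquad\mathbb E\|\hat K-K\|_F^2\lesssim\mathcal A/T.$$

**Proof.** Let $R_s=\mathbb E\mathbf R_s$. For $n\le s<T$, (3) gives $\mathbb Ex_{s+1}^\top Px_{s+1}\ge\mathcal A-R_s$. Since $Q\succeq P/\kappa$,
$$R_{s+1}\ge(1-1/\kappa)R_s+(\mathcal A-\kappa\operatorname{tr}P)/\kappa.$$
Iterate from $R_n\ge-n\operatorname{tr}P$. With $\beta=(1-1/\kappa)^{T-n}$, this gives
$$R_T\ge(1-\beta)(\mathcal A-\kappa\operatorname{tr}P)-\beta n\operatorname{tr}P.$$
The first claim follows because $1-\beta\ge1/\kappa$ and $\beta n\le\kappa$.

The state is the sum of the responses of the stable matrix $A+BK$ to $w_t$ and to $B(u_t-Kx_t)$. The first response has covariance at most $cI$. The second has expected total energy $\lesssim\mathcal A$. This proves the second claim.

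For $2\le t\le n$, condition on the seed, the augmented history through time $t-1$, and $\bar x_t$. Define $\hat K_t=2\,\mathbb E[u_t(w_{t-1}'')^\top\mid\cdot\,]$. This is a Gaussian integral of the policy's decision rule, so it is a function of the data that does not depend on $\Theta$. We set it to zero where the integral is undefined. Bessel's inequality gives
$$\mathbb E\big[\|u_t-Kx_t\|^2\mid\cdot\,\big]\ge\tfrac12\|\hat K_t-K\|_F^2.$$
Take $\hat K$ to be the average of the $\hat K_t$. ∎

### E.1 Proof of Theorem 2

The upper bound is Theorem 1 with $(2\kappa,2\delta)$. For the lower bound, evaluate $\mathsf C$ and $\mathsf L$ at $\Theta^\circ$, and put $\nu=\frac13\sqrt{\Gamma^\circ/T}$. For $c_5\ge\kappa^2$, (6) implies $\Gamma^\circ\le T$. The hidden constants below do not depend on $c_5$.

*Step 1: a dual certificate.* For every split, one of the three terms in Definition 1 is at least $\Gamma^\circ/3$. Since $\|N\Pi\|\le\|N\|$, it follows that
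$$\min\Big\{\frac{\|F\|_F}{\sqrt T}+\frac{\|H^\flat\|_*}{\sqrt{\Gamma^\circ}}+\delta\|N\|\ :\ F\mathsf C+H\mathsf D+N\Pi=\mathsf L\Big\}\ge\nu.$$
The objective is finite and convex, and the constraint is affine and feasible. Strong duality therefore gives $Y\in\mathbb R^{d_xd\times d_xd_u}$ with $\operatorname{tr}(\mathsf LY)\ge\nu$ and
$$\|\mathsf CY\|_F^2\le\frac1T,\qquad\sum_iD_i^\top D_i\preceq\frac I{\Gamma^\circ},\qquad\|\Pi Y\|_*\le\delta.\tag{13}$$
Here $(o_i)$ is any orthonormal basis of $\mathbb R^{d_xd_u}$, $\Delta_i=Yo_i$, and $D_i=\mathsf D\Delta_i\in\mathbb R^{d_x\times d_u}$. The middle sum is the Gram matrix of $((\mathsf DY)^\top)^\flat$ and does not depend on the choice of $(o_i)$.

The constraints (13) are preserved when $Y$ is multiplied on the right by an orthogonal matrix or scaled down. By the polar decomposition we may assume that
$$\operatorname{tr}(\mathsf LY)=\|\mathsf LY\|_*=\nu.$$
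Moreover, (13) gives $\|Y\|_F^2\lesssim1/T+d_u/\Gamma^\circ\lesssim d/\Gamma^\circ$. As $\operatorname{rank}Y\le d^2$, we obtain
$$\|\mathsf CY\|_*\le d/\sqrt T,\qquad\|Y\|_*\le\varrho:=c\sqrt{d^3/\Gamma^\circ}.$$

*Step 2: the prior.* Let $S$ be the vertical stack of $\Pi/\delta$, $\mathsf L/\nu$, $\sqrt T\mathsf C/d$ and $I/\varrho$. If $\delta=0$, then $\Pi Y=0$ and we omit the first block. We have $\|SY\|_*\le4$.

Take the $o_i$ to be right singular vectors of $SY$, with singular values $s_i$. Discard those with $s_i=0$, for which $\Delta_i=0$. Let $h_i=(4s_i)^{-1/2}$. Draw independent $\vartheta_i$ with densities $h_i^{-1}\cos^2(\pi\vartheta_i/2h_i)$ on $[-h_i,h_i]$, and set
$$\Theta=\Theta^\circ+\Delta,\qquad\Delta=\sum_i\vartheta_i\Delta_i.$$
The total Fisher information of this prior is $\sum_i\pi^2/h_i^2\le16\pi^2$.

The vectors $S\Delta_i$ are orthogonal, so $\|S\Delta\|_F^2\le\sum_ih_i^2s_i^2\le1$. On the whole support, therefore,
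$$\|\Pi\Delta\|_F\le\delta,\quad\|\mathsf L\Delta\|_F\le\nu,\quad\|\mathsf C\Delta\|_F\le d/\sqrt T,\quad\|\Delta\|_F\le\varrho.\tag{14}$$
In particular $T|\Delta|_{\Theta^\circ}^2\lesssim\Gamma^\circ$, and $\varrho\le1/c_0$ for large $c_5$. The first paragraph of the proof of Lemma 1 gives Assumption 1 with $(K_0,2\kappa)$. Lemma 2 gives $\Gamma(\Theta,2\delta,T)\le4\Gamma(\Theta,\delta,T)\lesssim\Gamma^\circ$. Thus the support lies in $\mathcal M$.

*Step 3: information in the data.* Fix a policy. Let $\bar R$ be the positive part of the supremum of its expected regret on the support. We may assume $\bar R\le\Gamma^\circ$, since otherwise the lower bound holds. Put $v_t=u_t-K(\Theta^\circ)x_t$. Lemma 6 with $2\kappa$, together with (4) and (14), gives on the support
$$\Big\|\sum_{t\le n}\mathbb Ex_tx_t^\top\Big\|\lesssim T,\qquad\sum_{t\le n}\mathbb E\|v_t\|^2\lesssim\Gamma^\circ.$$

With respect to a measure that does not depend on $\vartheta$, the augmented data have density
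$$f_\vartheta=\exp\Big(-\sum_{t<n}\|\bar x_{t+1}-Ax_t-Bu_t\|^2\Big).$$
Its $i$th score is the centered martingale sum $2\sum_{t<n}\langle w_t',(\mathsf C\Delta_i)x_t+D_iv_t\rangle$. By (13),
$$\sum_i\mathbb E(\partial_i\log f_\vartheta)^2\le4\|\mathsf CY\|_F^2\Big\|\sum_{t\le n}\mathbb Ex_tx_t^\top\Big\|+\frac4{\Gamma^\circ}\sum_{t\le n}\mathbb E\|v_t\|^2\lesssim1.$$

*Step 4: estimation error.* Define the statistic $\hat y=-(\hat K-K(\Theta^\circ))^\top\Psi(\Theta^\circ)$. We follow the van Trees argument (Gill and Levit, 1995). Let $\psi_i$ be the $i$th score of the joint density of $\vartheta$ and the data. By Steps 2 and 3, $\sum_i\mathbb E\psi_i^2\lesssim1$.

The prior vanishes on the boundary of its support. Integration by parts in each $\vartheta_i$ therefore gives
$$\sum_i\mathbb E\big[\langle o_i,\hat y-\mathsf L\Delta\rangle\psi_i\big]=\sum_i\langle o_i,\mathsf L\Delta_i\rangle=\nu.$$
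Both factors on the left are square integrable, which justifies the exchange of integrals. Cauchy–Schwarz yields $\mathbb E\|\hat y-\mathsf L\Delta\|_F^2\gtrsim\nu^2$.

On the other hand, Lemma 6, (5) and (14) give
$$\mathbb E\|\hat y-\mathsf L\Delta\|_F^2\lesssim\frac{\bar R+d}T+\frac{d^2}T+\varrho^2\nu^2\lesssim\frac{\bar R+d^3}T.$$
Thus $\Gamma^\circ\lesssim\bar R+d^3$. For large $c_5$ this implies $\bar R\gtrsim\Gamma^\circ$. ∎

### E.2 Proof of Theorem 4

All constants in this proof are universal, since $\kappa=2$. Let $p=d_x=d_u$, and let $X$ be traceless with $\|X\|_F=1$. For a number $a\in(0,1]$ chosen below, let the basis span $[I\ \ 0]$ and $[aX\ \ I/\sqrt p]$.

Consider $\Theta_s=[I/2\ \ sI/\sqrt p]$ for $0\le s\le1$. These systems satisfy Assumption 1, and $\delta(\Theta_s)\le as$. They decouple into scalar systems, so $K(\Theta_0)=0$ and $\|K(\Theta_s)\|_F\ge s/4$. Proposition 1 with $r=0$ and $r=2$ gives
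$$\Gamma(\Theta_0,0,T)\lesssim a^{-2},\qquad\Gamma(\Theta_s,\delta(\Theta_s),T)\lesssim\sqrt{pT}+a^2s^2T.$$

Put $b=\eta+p+\lambda a^{-2}$. By the hypothesis and Lemma 6, $\sum_{t\le n}\mathbb E_{\Theta_0}\|u_t\|^2\le c_7b$ for some $c_7\ge1$. The Kullback–Leibler divergence of the augmented data under $\Theta_0$ relative to $\Theta_s$ is then at most $c_7bs^2/p$.

Choose $s^2=p/(2c_7b)$. By Pinsker's inequality, the total variation distance is at most $1/2$. Le Cam's two point bound gives
$$\mathbb E_{\Theta_0}\|\hat K\|_F^2+\mathbb E_{\Theta_s}\|\hat K-K(\Theta_s)\|_F^2\ge s^2/64.$$
Applying Lemma 6 and the hypothesis to both systems, we find
$$Ts^2\le c_8\big(b+\lambda\sqrt{pT}+\lambda a^2s^2T\big),$$
where $c_8\ge1$ does not depend on $a$.

Set $a^2=1/(2c_8\lambda)$ and absorb the last term. Then $pT/b\lesssim b+\lambda\sqrt{pT}$, which forces $b\gtrsim\sqrt{pT}/\lambda$. Since $b\lesssim\eta+p+\lambda^2$, the theorem follows. ∎

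## Appendix F. Generalizations

Theorems 1 and 2 also hold for an affine model with a known offset $\bar\Theta$. Wherever $\Pi$ or $M$ is applied to a system $\Theta$, apply it to $\Theta-\bar\Theta$ instead. The proofs are otherwise unchanged.

By (5), controller identifiability in the sense of Liu (2026a) says that $\mathsf L$ vanishes on the intersection of $\ker\mathsf C$ with the range of $\hat\Phi$. This holds exactly when some split has $H=0$. For a correctly specified model, Theorem 1 then gives $O(\log T)$ regret. With a positive definite input penalty, this improves the $O(\log^2T)$ bound of Vignola et al. (2026). The algorithm needs neither a nominal model nor a lower bound on the nonzero $\alpha_i$, and it does not need to know whether the condition holds.
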